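\documentclass[11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\mini}{\mathop{\mbox{minimize}}}
\newcommand{\subj}{\mbox{subject to}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rmD}{\mathrm{D}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\title{KKT points without the Abadie condition: \\ a negative curvature constraint qualification for \\ second-order stabilized SQP methods on analytic problems}
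\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On degenerate problems, stabilized sequential quadratic programming (SQP) and augmented Lagrangian methods may approach points that satisfy the Karush--Kuhn--Tucker (KKT) conditions only asymptotically, with diverging multipliers. The standard constraint qualifications that exclude this imply the Abadie condition, which complementarity constraints violate. We introduce the negative curvature constraint qualification (NCCQ), which is strictly weaker than the error bound condition and does not imply the Abadie condition. For real-analytic problems on Riemannian manifolds, we consider points at which the safeguarded augmented Lagrangian is second-order stationary up to $O(\sigma)$, where $1/\sigma$ is the penalty weight. We prove that if they converge to a feasible point satisfying the NCCQ as $\sigma\to0$, then their multipliers are bounded and the limit is a KKT point. A stabilized SQP method with negative curvature steps produces such points whenever its iterates stay in a compact set. For analytic programs with complementarity constraints, this gives strong stationarity under the MPEC linear independence condition, without any strict complementarity, where the known guarantee was M-stationarity. Examples show that the result fails for $C^\infty$ data and for every tolerance of larger order than $\sigma$.
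\end{abstract}

{\bf keywords:} stabilized SQP method, Riemannian optimization, constraint qualification, complementarity constraints, strong stationarity

\section{Introduction}
The subject of this paper is the Riemannian nonlinear programming problem~(RNLP)
\begin{align}\label{pro:RNLP}
\begin{aligned}
& \mini_{x \in \M} && f(x)
\\
& \subj && g(x) = 0, \quad h(x) \geq 0,
\end{aligned}
\end{align}
where $\M$ is a finite-dimensional real-analytic manifold with a smooth Riemannian metric, and $f \colon \M \to \R$, $g \colon \M \to \R^m$, and $h \colon \M \to \R^\ell$ are real analytic. Analyticity is assumed throughout, except in Example~\ref{ex:smooth}. Polynomial problems on spheres, Stiefel manifolds, and Euclidean spaces are included.
\par
Augmented Lagrangian methods~\cite{Liu:2020,Yamakawa:2022} and sequential quadratic programming~(SQP) methods~\cite{Obara:2022} are available for RNLPs. Recently, Yamakawa and Oka~\cite{YO} carried the stabilized SQP method of Wright~\cite{Wright:1998} over to this setting. They proved, without a constraint qualification~(CQ), that bounded iterates of their Riemannian stabilized SQP~(RSSQP) method accumulate at a Karush--Kuhn--Tucker~(KKT) point, an approximate KKT~(AKKT) point, or an infeasible stationary point of the constraint violation. The second outcome can be a poor one, since the objective may decrease linearly along feasible curves leaving an AKKT point. It is therefore important to know on which degenerate problems such a method finds a true KKT point.
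\par
Among the weakest conditions used for this purpose are the cone-continuity property~\cite{AMRS:2016} and the error bound condition. The latter keeps the multipliers of safeguarded augmented Lagrangian methods bounded~\cite{AHPS:2025,Kanzow:2026}. Both imply the Abadie CQ. As a result, they do not cover the degenerate test problem of~\cite{YO}, a mathematical program with equilibrium constraints~(MPEC) whose constraints have the form
\begin{align}\label{eq:compl}
G(x)\geq0,\quad H(x)\geq0,\quad \langle G(x),H(x)\rangle=0.
\end{align}
Indeed, under the linear independence condition for MPECs (MPEC-LICQ), the Abadie CQ fails wherever some pair $G_i,H_i$ vanishes simultaneously.
\par
The KKT points of an MPEC are its strongly stationary points~\cite{FLRS:2006}. The weaker notions of M- and C-stationarity allow feasible descent directions. Under the MPEC-LICQ, Izmailov, Solodov, and Uskov~\cite{ISU:2012} proved that feasible limits of augmented Lagrangian methods are C-stationary. Andreani, Secchin, and Silva~\cite{ASS:2018} obtained M-stationarity for the second-order method of~\cite{ABMS:2010}. In both papers, strong stationarity follows if certain multipliers are assumed to be bounded. Similarly, second-order points of the regularization of Scholtes~\cite{Scholtes:2001} have M-stationary limits, which are strongly stationary under upper-level strict complementarity. Better guarantees are known for methods that exploit the complementarity structure. Active-set and branch-switching methods reach B-stationary points~\cite{Birgin:2026,Fukushima:2002,Hu:2026}, and the elastic mode reaches strongly stationary points when second-order points of its subproblems are computed exactly~\cite{ATW:2007}.
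\par
We show that a general-purpose method with inexact inner iterations is enough when the data are analytic. To this end we introduce the negative curvature CQ~(NCCQ). Roughly speaking, it requires that at nearby infeasible points the constraint violation has either a slope or a negative curvature bounded away from zero. Our results are the following.
\begin{itemize}
\item Suppose that $x_k$ is an $O(\sigma_k)$-accurate second-order point of the safeguarded augmented Lagrangian, $\sigma_k\to0$, and $x_k$ tends to a feasible point satisfying the NCCQ. Then the multipliers are bounded and the limit is a KKT point (Theorem~\ref{thm:main}). This applies to a second-order version of the RSSQP method (Theorem~\ref{thm:global}).
\item The NCCQ follows from the error bound condition. It also follows from the MPEC-LICQ, and from its counterparts for vanishing and switching constraints. Hence the boundedness of multipliers, a hypothesis in~\cite{ASS:2018,ISU:2012}, becomes a conclusion for this method (Theorem~\ref{thm:mpec}). The same idea removes upper-level strict complementarity from the theorem of Scholtes for analytic data (Theorem~\ref{thm:scholtes}).
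\item Theorem~\ref{thm:main} fails for first-order points, for $C^\infty$ data, for tolerances of larger order than $\sigma_k$, and with the Guignard CQ in place of the NCCQ.
\end{itemize}
To our knowledge, the convergence results are new also for $\M=\R^n$.
\par
The indefinite curvature of the products $G_iH_i$ was already used in~\cite{ASS:2018,ATW:2007,Scholtes:2001}, and second-order sequential optimality conditions are studied in~\cite{AHRS:2017}. The difficulty with a quadratic penalty is that its large positive curvature can hide the negative one. The new step is to show that, along an analytic arc with diverging multipliers, the second-order condition implies a stronger inequality in which the penalty curvature in the direction of the multiplier is more than cancelled. Passing from sequences to arcs is a classical device of {\L}ojasiewicz~\cite{Loj:1965} and Milnor~\cite{Milnor:1968}.
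\par
Section~\ref{sec:pre} fixes the notation and defines the NCCQ. Section~\ref{sec:steps} describes the steps used by the method. Section~\ref{sec:method} presents the method and its convergence analysis. Section~\ref{sec:classes} verifies the NCCQ for several classes of problems, and Section~\ref{sec:examples} gives the counterexamples. We conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:pre}
We write $T_x\M$ for the tangent space, $d$ for the Riemannian distance, and $\grad$ and $\Hess$ for the Riemannian gradient and Hessian. Base points of norms and inner products are omitted, and $\Hess\phi(x)[\xi,\xi]$ means $\langle\Hess\phi(x)[\xi],\xi\rangle$. The derivative of a map is denoted by $\rmD$, and an adjoint by an asterisk. We fix a smooth second-order retraction $R$, such as the exponential map of a complete manifold. The symbols $[a]_i$, $a_{\A}$, and $[a]_+$ stand for a component, a subvector, and the positive part of a vector $a$. The projection onto a closed convex set $S$ is $P_S$.
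\par
Let $c\coloneqq(g,h)$, $\mathcal E\coloneqq\{1,\dots,m\}$, $\mathcal I\coloneqq\{m+1,\dots,m+\ell\}$, and $\Lambda\coloneqq\R^m\times\R^\ell_+$. For $u=(y,z)\in\Lambda$, set
\begin{gather*}
L(x,u)\coloneqq f(x)-\langle u,c(x)\rangle,\qquad v(x)\coloneqq P_\Lambda(-c(x)),\qquad \rho(x)\coloneqq\|v(x)\|,
\\
r(x,u)\coloneqq\rho(x)+\|\grad_xL(x,u)\|+|\langle z,h(x)\rangle|.
\end{gather*}
Thus $\rho$ is the constraint violation and $r$ is the KKT residual.

\begin{definition}[\cite{Liu:2020,Yamakawa:2022}]
A point $x$ is a KKT point if $r(x,u)=0$ for some $u\in\Lambda$. A feasible point $x$ is an AKKT point if there are $x_k\to x$ and $u_k=(y_k,z_k)\in\Lambda$ with $\|\grad_xL(x_k,u_k)\|\to0$ and $\langle z_k,[h(x_k)]_+\rangle\to0$.
\end{definition}

At an infeasible point $x$, put $w(x)\coloneqq v(x)/\rho(x)$, so that $\grad\rho(x)=-\rmD c(x)^*[w(x)]$. For $\beta\in(0,1)$ and $\kappa>0$, define $\B_\kappa(x)\coloneqq\mathcal E\cup\{i\in\mathcal I;\ c_i(x)\leq\kappa\rho(x)\}$ and
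\begin{align}\label{eq:q}
\begin{aligned}
q_{\beta,\kappa}(x;\xi)\coloneqq{}&-\sum_i[w(x)]_i\Hess c_i(x)[\xi,\xi]
\\
&+\frac1{\rho(x)}\Big(\|\rmD c_{\B_\kappa(x)}(x)[\xi]\|^2-(1+\beta)\langle w(x),\rmD c(x)[\xi]\rangle^2\Big).
\end{aligned}
\end{align}
Note that $w(x)$ is supported in $\B_\kappa(x)$. If no $h_j(x)$ lies in $[0,\kappa\rho(x)]$, then $q_{\beta,\kappa}$ is the Hessian of $\rho^{1-\beta}$ multiplied by $\rho^\beta/(1-\beta)$. Otherwise, the nearly active inequalities are counted as active.

\begin{definition}\label{def:NCCQ}
A feasible point $x^*$ satisfies the negative curvature CQ~(NCCQ) if for every $\beta\in(0,1)$ there is $\kappa>0$ such that each infeasible $x$ with $d(x,x^*)\leq\kappa$ satisfies
\begin{align}\label{eq:NCCQ}
\|\grad\rho(x)\|\geq\kappa\qquad\text{or}\qquad\min_{\|\xi\|=1}q_{\beta,\kappa}(x;\xi)\leq-\kappa.
\end{align}
\end{definition}

The condition does not involve $f$. For the single constraint $x_1x_2=0$ in $\R^2$, the Hessian of $\rho=|x_1x_2|$ has the eigenvalue $-1$ at every infeasible point. Hence the NCCQ holds at the origin, where the Abadie CQ fails.
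\par
A subset of $\R^N$ is semianalytic if it is described locally by a finite Boolean combination of analytic equations and inequalities. We use the curve selection lemma in the following form.

\begin{lemma}[\cite{Loj:1965}]\label{lem:curve}
Let $S\subset\R^N$ be semianalytic near a point $p$ of its closure. Then there is an analytic curve $\pi\colon(-t_0,t_0)\to\R^N$ with $\pi(0)=p$ and $\pi(t)\in S$ for $0<t<t_0$.
\end{lemma}

\section{Stabilized SQP steps and curvature steps}\label{sec:steps}
Let $\sigma>0$ and $\widehat u=(\widehat y,\widehat z)\in\Lambda$. As in~\cite{YO}, the merit function is the augmented Lagrangian
\begin{align*}
F(x;\widehat u,\sigma)\coloneqq f(x)+\frac1{2\sigma}\|P_\Lambda(\sigma\widehat u-c(x))\|^2.
\end{align*}
With the multiplier estimate $u=u(x;\widehat u,\sigma)\coloneqq P_\Lambda(\widehat u-c(x)/\sigma)$, we have $\grad F(x;\widehat u,\sigma)=\grad_xL(x,u)$. Given a self-adjoint operator $B$ on $T_x\M$, the stabilized subproblem is
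\begin{align}\label{pro:sub}
\begin{aligned}
&\mini_{(\xi,\zeta,\eta)\in T_x\M\times\R^m\times\R^\ell}&&\langle\grad f(x),\xi\rangle+\frac12\langle B[\xi],\xi\rangle+\frac\sigma2\|\zeta\|^2+\frac\sigma2\|\eta\|^2
\\
&\subj&&g(x)+\rmD g(x)[\xi]+\sigma(\zeta-\widehat y)=0,
\\
&&&h(x)+\rmD h(x)[\xi]+\sigma(\eta-\widehat z)\geq0.
\end{aligned}
\end{align}

\begin{lemma}[{\cite[Proposition~4.1 and Lemma~4.1]{YO}}]\label{lem:descent}
If $M\coloneqq B+\sigma^{-1}\rmD g(x)^*\rmD g(x)$ is positive definite, then~\eqref{pro:sub} has a unique solution $(\xi,\zeta,\eta)$. With $z\coloneqq[\widehat z-h(x)/\sigma]_+$, it satisfies
\begin{gather*}
\langle\grad F(x;\widehat u,\sigma),\xi\rangle\leq-\langle M[\xi],\xi\rangle-\sigma\|\eta-z\|^2,
\\
\grad F(x;\widehat u,\sigma)=-M[\xi]+\rmD h(x)^*[\eta-z].
\end{gather*}
\end{lemma}

The function $F$ need not be twice differentiable. Following the idea of~\cite{ABMS:2010}, we use a substitute for its Hessian that includes the nearly active constraints:
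\begin{align*}
\A=\A(x;\widehat u,\sigma)&\coloneqq\mathcal E\cup\{i\in\mathcal I;\ c_i(x)\leq\sigma([\widehat u]_i+1)\},
\\
Q(x;\widehat u,\sigma)&\coloneqq\Hess_xL(x,u)+\sigma^{-1}\rmD c_{\A}(x)^*\rmD c_{\A}(x).
\end{align*}
The next lemma, proved in Appendix~\ref{sec:appendix}, shows that $Q$ gives an upper model of $F$.

\begin{lemma}\label{lem:taylor}
Fix $\widehat u\in\Lambda$, $\sigma>0$, and a compact set $K\subset\M$. There are $\alpha_0,C>0$ such that, for all $x\in K$, unit vectors $\xi\in T_x\M$, and $\alpha\in[0,\alpha_0]$,
\begin{align*}
F(R_x(\alpha\xi);\widehat u,\sigma)\leq F(x;\widehat u,\sigma)+\alpha\langle\grad F(x;\widehat u,\sigma),\xi\rangle+\frac{\alpha^2}2\langle Q(x;\widehat u,\sigma)[\xi],\xi\rangle+C\alpha^3.
\end{align*}
\end{lemma}

For a constant $\gamma>0$, the inner iterations look for a point with
\begin{align}\label{eq:test}
\|\grad F(x;\widehat u,\sigma)\|\leq\gamma\sigma,\qquad\lambda_{\min}(Q(x;\widehat u,\sigma))\geq-\gamma\sigma.
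\end{align}
By Lemma~\ref{lem:taylor}, every local minimizer of $F(\,\cdot\,;\widehat u,\sigma)$ satisfies~\eqref{eq:test}.

\section{Second-order RSSQP method and its global convergence}\label{sec:method}
Algorithm~\ref{alg:main} uses the subproblem, the line search, and the safeguarded multiplier update of~\cite{YO}. It adds negative curvature steps, as in~\cite{ABMS:2010,GKR:2017}, and it keeps the tolerance proportional to $\sigma_k$. For simplicity, the two additional multiplier tests of~\cite{YO} are left out. We abbreviate $F_k\coloneqq F(\,\cdot\,;\widehat u_k,\sigma_k)$ and $Q_k\coloneqq Q(x_k;\widehat u_k,\sigma_k)$.

\begin{algorithm}[ht]\caption{(Second-order RSSQP method)}\label{alg:main}
\begin{algorithmic}[1]
\Require Constants $\tau,\varepsilon\in(0,1)$ and $\gamma>0$, a nonempty compact convex set $U\subset\Lambda$, and initial data $x_0\in\M$, $\widehat u_0\in U$, $\sigma_0>0$.
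\For{$k=0,1,2,\dots$}
\If{$\|\grad F_k(x_k)\|>\gamma\sigma_k$}\Comment{SQP step}
\State Choose $B_k$, and let $p_k$ be the $\xi$-part of the solution of~\eqref{pro:sub} for $(x_k,\widehat u_k,\sigma_k,B_k)$.
\State Take the largest $\alpha_k\in\{1,\tau,\tau^2,\dots\}$ with
\[F_k(R_{x_k}(\alpha_kp_k))\leq F_k(x_k)+\varepsilon\alpha_k\langle\grad F_k(x_k),p_k\rangle.\]
\State Set $(x_{k+1},\widehat u_{k+1},\sigma_{k+1})\coloneqq(R_{x_k}(\alpha_kp_k),\widehat u_k,\sigma_k)$.
\ElsIf{$\lambda_{\min}(Q_k)<-\gamma\sigma_k$}\Comment{curvature step}
\State Choose a unit vector $p_k$ with $\langle Q_k[p_k],p_k\rangle\leq-\gamma\sigma_k$ and $\langle\grad F_k(x_k),p_k\rangle\leq0$.
\State Take the largest $\alpha_k\in\{1,\tau,\tau^2,\dots\}$ with $F_k(R_{x_k}(\alpha_kp_k))\leq F_k(x_k)-\frac14\gamma\sigma_k\alpha_k^2$.
\State Set $(x_{k+1},\widehat u_{k+1},\sigma_{k+1})\coloneqq(R_{x_k}(\alpha_kp_k),\widehat u_k,\sigma_k)$.
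\Else\Comment{update step}
\State Set $u_k\coloneqq u(x_k;\widehat u_k,\sigma_k)$, $\widehat u_{k+1}\coloneqq P_U(u_k)$, and $x_{k+1}\coloneqq x_k$. Choose $\sigma_{k+1}\in(0,\sigma_k/2]$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mathcal J$ be the set of iterations at which an update step is taken. The analysis of the algorithm uses the following assumptions, which correspond to those of~\cite{YO}.

\begin{assumption}\label{ass:main}
~
\begin{description}
\item[{\rm(A1)}] The sequence $\{x_k\}$ lies in a compact subset of $\M$.
\item[{\rm(A2)}] There is $\nu>0$ such that, at each SQP step, $B_k$ is self-adjoint, $\|B_k\|\leq\nu$, and $\lambda_{\min}(B_k+\sigma_k^{-1}\rmD g(x_k)^*\rmD g(x_k))\geq1/\nu$.
\end{description}
\end{assumption}

The inner iterations terminate by a standard argument, given in Appendix~\ref{sec:appendix}.

\begin{proposition}\label{prop:inner}
Under Assumption~{\rm\ref{ass:main}}, both line searches terminate and $\mathcal J$ is infinite.
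\end{proposition}

We now come to the central result. It concerns any sequence satisfying~\eqref{eq:test}, so it applies to quadratic penalty and safeguarded augmented Lagrangian methods as well as to Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:main}
Let $f$, $g$, and $h$ be real analytic, and let $\gamma>0$. Suppose that $(x_k,\widehat u_k,\sigma_k)$ satisfies~\eqref{eq:test} for every $k$, that $\{\widehat u_k\}\subset\Lambda$ is bounded, and that $\sigma_k\to0$. Suppose also that $x_k$ converges to a feasible point $x^*$ satisfying the NCCQ. Then $u_k\coloneqq u(x_k;\widehat u_k,\sigma_k)$ is bounded, $r(x_k,u_k)=O(\sigma_k)$, and $x^*$ is a KKT point of~\eqref{pro:RNLP}.
\end{theorem}

\begin{proof}
Assume that $\|u_k\|\to\infty$ along a subsequence. Steps~1--3 show that the NCCQ then fails.
\par\smallskip
\emph{Step 1: an analytic arc.} Passing to a further subsequence, we may assume that $\A=\A(x_k;\widehat u_k,\sigma_k)$ does not depend on $k$. For $i\notin\A$, we have $c_i(x_k)>0$ and $[u_k]_i=0$. Let $b_k\coloneqq(u_k)_{\A}+c_{\A}(x_k)/\sigma_k$. Each $[b_k]_i$ lies between $[\widehat u_k]_i$ and $[\widehat u_k]_i+1$, so we may also assume that $b_k\to b^*$.
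\par
Take an analytic chart in which $x^*=0$. Until the end of Step~3, norms and derivatives are the Euclidean ones of this chart, and $c_{\A}'$ is the Jacobian of $c_{\A}$. For $\sigma>0$ and $b\in\R^{\A}$, define
\begin{align*}
u\coloneqq b-\frac{c_{\A}(x)}\sigma,\qquad e\coloneqq\nabla f(x)-c_{\A}'(x)^\top u,\qquad W\coloneqq\nabla^2f(x)-\sum_{i\in\A}[u]_i\nabla^2c_i(x).
\end{align*}
Here $e$ and $W$ are the coordinate gradient and Hessian of the Lagrangian. As bilinear forms, $W$ and the Riemannian Hessian differ by Christoffel symbols multiplied by $e$, that is, by $O(\|e\|)$. Therefore~\eqref{eq:test} gives a constant $C$ such that, for large $k$, the triple $(x_k,\sigma_k,b_k)$ satisfies
\begin{gather}
\sigma>0,\qquad c_i(x)\leq C\sigma\ \ (i\in\A\cap\mathcal I),\qquad c_i(x)>0\ \ (i\notin\A),\label{eq:S1}
\\
\|e\|\leq C\sigma,\qquad P\coloneqq W+\sigma^{-1}c_{\A}'(x)^\top c_{\A}'(x)+C\sigma I\succeq0.\label{eq:S2}
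\end{gather}
Let $S$ be the set of $(x,\sigma,b,s)$ satisfying \eqref{eq:S1}, \eqref{eq:S2}, and $s^2\|u\|^2=1$. Squaring the norm inequality, expressing $P\succeq0$ through principal minors, and clearing powers of $\sigma$, we see that $S$ is semianalytic near $(0,0,b^*,0)$. This point lies in the closure of $S$. By Lemma~\ref{lem:curve}, an analytic arc $(x(t),\sigma(t),b(t),s(t))$ starts there and lies in $S$ for small $t>0$. From now on all quantities are evaluated on this arc, and limits refer to $t\downarrow0$.
\par
The function $\sigma$ has a zero of some order $a\geq1$ at $t=0$. The vector $u$ is meromorphic in $t$ and $\|u\|\to\infty$, so it has a pole of some order $n\geq1$. The vector $e$ is meromorphic and $O(t^a)$. With $\partial\coloneqq t\,\mathrm d/\mathrm dt$, the Laurent expansions give
\begin{align}\label{eq:orders}
\frac{\partial\sigma}\sigma\to a,\qquad\partial u=-nu+o(\|u\|),\qquad\partial e=O(\sigma),\qquad\partial b\to0,\qquad\chi\coloneqq\partial x\to0.
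\end{align}
Extend $u$ by zero outside $\A$. By~\eqref{eq:S1}, the difference $u-v(x)/\sigma$ is bounded. Hence $x(t)$ is infeasible for small $t>0$, and with $w=w(x(t))$ we have
\begin{align}\label{eq:lambda}
\lambda\coloneqq\frac{\rho(x)}\sigma=\|u\|+O(1)\to\infty,\qquad\frac u{\|u\|}=w+o(1).
\end{align}
The vector $w$ is supported in $\A$, and we identify it with $w_{\A}$. It follows that
\begin{align}\label{eq:slope}
\nabla\rho(x)=-c_{\A}'(x)^\top w=\frac{e-\nabla f(x)}{\|u\|}+o(1)\to0.
\end{align}
\par\smallskip
\emph{Step 2: strengthening the inequality $P\succeq0$.} Put $\mu\coloneqq(\partial\sigma/\sigma)(u-b)-\partial b$. By~\eqref{eq:orders}, $\mu=au+o(\|u\|)$. Applying $\partial$ to $c_{\A}(x)=\sigma(b-u)$ and to the definition of $e$ yields
\begin{align}\label{eq:diff}
c_{\A}'(x)\chi=-\sigma(\mu+\partial u),\qquad\partial e=W\chi-c_{\A}'(x)^\top\partial u.
\end{align}
When these identities are inserted into $P\chi$, the terms containing $\partial u$ cancel:
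\begin{align}\label{eq:Pchi}
P\chi=-c_{\A}'(x)^\top\mu+\partial e+C\sigma\chi=-c_{\A}'(x)^\top\mu+O(\sigma).
\end{align}
Using \eqref{eq:orders} and \eqref{eq:diff} once more, we get
\begin{align*}
\chi^\top P\chi=\sigma\langle\mu,\mu+\partial u\rangle+o(\sigma)=\sigma\|u\|^2\big(a^2-an+o(1)\big).
\end{align*}
Since $n\geq1$, we can fix $\beta\in(0,1)$ with $a^2-an<a^2/(1+3\beta)$. Then, for small $t$,
\begin{align}\label{eq:chiPchi}
\chi^\top P\chi\leq\frac{a^2\sigma\|u\|^2}{1+3\beta}.
\end{align}
Let $\xi$ be any vector and write $\eta\coloneqq c_{\A}'(x)\xi$. All the error terms below are uniform in $\xi$. By \eqref{eq:lambda} and \eqref{eq:Pchi},
\begin{align*}
\xi^\top P\chi=-a\|u\|\Big(\langle w,\eta\rangle+o(1)\|\eta\|+o(\sigma)\|\xi\|\Big).
\end{align*}
Because $P\succeq0$, we have $(\xi^\top P\chi)^2\leq(\xi^\top P\xi)(\chi^\top P\chi)$. Together with~\eqref{eq:chiPchi} and Young's inequality, this gives
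\begin{align*}
\sigma\,\xi^\top P\xi&\geq(1+3\beta)\Big(\langle w,\eta\rangle+o(1)\|\eta\|+o(\sigma)\|\xi\|\Big)^2
\\
&\geq(1+2\beta)\langle w,\eta\rangle^2-\delta\|\eta\|^2-\delta\sigma^2\|\xi\|^2,
\end{align*}
where $0\leq\delta=\delta(t)\to0$. By the definition of $P$, this means
\begin{align}\label{eq:improved}
\xi^\top W\xi+\frac1\sigma\Big((1+\delta)\|\eta\|^2-(1+2\beta)\langle w,\eta\rangle^2\Big)\geq-(C+\delta)\sigma\|\xi\|^2.
\end{align}
\par\smallskip
\emph{Step 3: removing the objective.} Divide~\eqref{eq:improved} by $(1+\delta)\lambda$. We have $\sigma\lambda=\rho(x)$ and, for small $t$, $(1+2\beta)/(1+\delta)\geq1+\beta$. By~\eqref{eq:lambda}, the matrix $W/((1+\delta)\lambda)$ equals $-\sum_i[w]_i\nabla^2c_i(x)+o(1)$. Hence
\begin{align}\label{eq:final}
-\sum_i[w]_i\,\xi^\top\nabla^2c_i(x)\xi+\frac1{\rho(x)}\Big(\|\eta\|^2-(1+\beta)\langle w,\eta\rangle^2\Big)\geq-o(1)\|\xi\|^2.
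\end{align}
Replacing the coordinate Hessians by Riemannian ones changes the first sum by $O(\|\nabla\rho(x)\|)\|\xi\|^2$, which is $o(1)\|\xi\|^2$ by~\eqref{eq:slope}.
\par
Now let $\kappa>0$ be arbitrary. For $i\in\A\cap\mathcal I$ and small $t$, we have $c_i(x)\leq C\rho(x)/\lambda\leq\kappa\rho(x)$. Thus $\A\subset\B_\kappa(x)$, and~\eqref{eq:final} implies $q_{\beta,\kappa}(x;\xi)\geq-o(1)\|\xi\|^2$. In view of~\eqref{eq:slope}, the infeasible points $x(t)\to x^*$ violate both alternatives in~\eqref{eq:NCCQ} for small $t$. Since $\beta$ does not depend on $\kappa$, this contradicts the NCCQ. Therefore $\{u_k\}$ is bounded.
\par\smallskip
\emph{Step 4: the KKT conditions.} The nonexpansiveness of $P_\Lambda$ gives $\rho(x_k)\leq\sigma_k(\|u_k\|+\|\widehat u_k\|)$. If $i\in\mathcal I$ and $[u_k]_i>0$, then $c_i(x_k)=\sigma_k[\widehat u_k-u_k]_i$. These facts and~\eqref{eq:test} show that $r(x_k,u_k)=O(\sigma_k)$. Any accumulation point $u^*\in\Lambda$ of $\{u_k\}$ then satisfies $r(x^*,u^*)=0$.
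\end{proof}

In particular, the NCCQ is a constraint qualification for analytic problems.

\begin{corollary}
A local minimizer of~\eqref{pro:RNLP} that satisfies the NCCQ is a KKT point.
\end{corollary}

\begin{proof}
Restrict the problem to an analytic chart centered at the minimizer and add $\|x\|^2$ to $f$. This does not change the KKT conditions at the origin, which becomes the unique solution in a small closed ball. The minimizers of $F(\,\cdot\,;0,\sigma)$ over this ball tend to the origin as $\sigma\to0$. For small $\sigma$ they are interior points and hence satisfy~\eqref{eq:test}. Theorem~\ref{thm:main} applies.
\end{proof}

We can now state the global convergence theorem for Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:global}
Let $f$, $g$, and $h$ be real analytic, and let Assumption~{\rm\ref{ass:main}} hold. Then $\{x_k\}_{k\in\mathcal J}$ has an accumulation point, and each of its accumulation points $x^*$ satisfies one of the following:
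\begin{description}
\item[{\rm(i)}] $x^*$ is a KKT point satisfying the NCCQ. Along every subsequence of $\{x_k\}_{k\in\mathcal J}$ converging to $x^*$, the multipliers $u_k$ are bounded and $r(x_k,u_k)=O(\sigma_k)$.
\item[{\rm(ii)}] $x^*$ is an AKKT point at which the NCCQ fails.
\item[{\rm(iii)}] $x^*$ is infeasible, $\grad\rho(x^*)=0$, and
\[\rmD c_{\B}(x^*)^*\rmD c_{\B}(x^*)-\sum_i[v(x^*)]_i\Hess c_i(x^*)\succeq0,\]
where $\B\coloneqq\mathcal E\cup\{i\in\mathcal I;\ c_i(x^*)\leq0\}$.
\end{description}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:inner}, $\mathcal J$ is infinite and $\sigma_k\to0$. Accumulation points exist by (A1). Let $x_k\to x^*$ along a subsequence of $\mathcal J$, and note that~\eqref{eq:test} holds on it.
\par
Suppose that $x^*$ is feasible. If the NCCQ holds there, Theorem~\ref{thm:main} gives~(i). Otherwise (ii) holds, because $\|\grad_xL(x_k,u_k)\|\leq\gamma\sigma_k$ and $0\leq[u_k]_i[c_i(x_k)]_+\leq\sigma_k[\widehat u_k]_i^2$ for $i\in\mathcal I$.
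\par
Suppose that $x^*$ is infeasible. We have $\sigma_ku_k\to v(x^*)$, and $\A(x_k;\widehat u_k,\sigma_k)\subset\B$ for large $k$. Multiplying both inequalities in~\eqref{eq:test} by $\sigma_k$ and taking limits gives~(iii).
\end{proof}

\section{Degenerate problems satisfying the NCCQ}\label{sec:classes}
The proofs of the three propositions in this section begin in the same way. If the NCCQ fails at a feasible point $x^*$, then there are $\beta\in(0,1)$, numbers $\kappa_k\downarrow0$ with $\kappa_k\leq1$, and infeasible points $x_k\to x^*$ such that
\begin{align}\label{eq:bad}
\|\grad\rho(x_k)\|\to0,\qquad q_{\beta,\kappa_k}(x_k;\xi)\geq-\kappa_k\|\xi\|^2\quad\forall\xi\in T_{x_k}\M.
\end{align}
We write $\rho_k\coloneqq\rho(x_k)$, $w_k\coloneqq w(x_k)$, and $\B_k\coloneqq\B_{\kappa_k}(x_k)$, and we pass to subsequences freely. Let $\A^*\coloneqq\{i;\ c_i(x^*)=0\}$. For large $k$, we have $\B_k\subset\A^*$ and $|c_i(x_k)|\leq\rho_k$ for $i\in\B_k$. We may assume that $w_k$ tends to a unit vector $w^*\in\Lambda$ supported in $\A^*$, and then
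\begin{align}\label{eq:abnormal}
\rmD c(x^*)^*[w^*]=0.
\end{align}
To contradict~\eqref{eq:bad}, it suffices to find bounded $\xi_k\in T_{x_k}\M$ such that
\begin{gather}
\|\rmD c_{\B_k}(x_k)[\xi_k]\|^2\leq(1+\beta)\langle w_k,\rmD c(x_k)[\xi_k]\rangle^2\quad\text{for large }k,\label{eq:goal1}
\\
\liminf_{k\to\infty}\sum_i[w^*]_i\Hess c_i(x_k)[\xi_k,\xi_k]>0.\label{eq:goal2}
\end{gather}
Condition~\eqref{eq:goal1} holds, in particular, if $\rmD c_{\B_k}(x_k)[\xi_k]$ is a multiple of $(w_k)_{\B_k}$.
\par
We first treat the error bound condition and an index condition of the type used for abnormal problems in control theory~\cite[Chapter~20]{Agrachev:2004}.

\begin{proposition}\label{prop:EB}
Each of the following conditions implies the NCCQ at a feasible point $x^*$.
\begin{description}
\item[{\rm(i)}] There is $C>0$ such that the distance from $x$ to the feasible set is at most $C\rho(x)$ for all $x$ near $x^*$.
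\item[{\rm(ii)}] For every nonzero $w\in\Lambda$ supported in $\A^*$ with $\rmD c(x^*)^*[w]=0$, the form $\sum_i[w]_i\Hess c_i(x^*)$ is positive definite on a subspace of $\ker\rmD c_{\A^*}(x^*)$ of dimension $|\A^*|-\operatorname{rank}\rmD c_{\A^*}(x^*)$.
\end{description}
\end{proposition}

\begin{proof}
(i) The function $-\langle w_k,c(\cdot)\rangle$ is nonpositive on the feasible set. At $x_k$ it has the value $\rho_k$ and the gradient $\grad\rho(x_k)$. Expanding it toward a nearest feasible point gives $0\geq\rho_k-C\rho_k\|\grad\rho(x_k)\|-O(\rho_k^2)$. After division by $\rho_k$, this contradicts~\eqref{eq:bad}.
\par
(ii) Work in a chart. Let $N$ be the subspace associated with $w^*$, and let $V$ be a complement of $\ker\rmD c_{\A^*}(x^*)$. Since $\dim(N\oplus V)=|\A^*|$, there is a unit vector $\xi_k\in N\oplus V$ with $\rmD c_{\A^*}(x_k)[\xi_k]=s_k(w_k)_{\A^*}$ for some $s_k\in\R$. This gives~\eqref{eq:goal1}. Moreover, $s_k=-\langle\grad\rho(x_k),\xi_k\rangle\to0$. Hence every accumulation point of $\{\xi_k\}$ is a unit vector of $N$, and~\eqref{eq:goal2} follows.
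\end{proof}

Next, let $G,H\colon\M\to\R^p$ be analytic. We consider problems which have ordinary equality and inequality constraints and, in addition, constraints of one of the following two types.
\begin{description}
\item[{\rm(T1)}] For each $i$, one product constraint $G_iH_i=0$, $G_iH_i\leq0$, or $G_iH_i\geq0$, together with none, one, or both of the sign constraints $G_i\geq0$ and $H_i\geq0$.
\item[{\rm(T2)}] The constraints $G\geq0$ and $H\geq0$, together with $\langle G,H\rangle=0$ or $\langle G,H\rangle\leq0$.
\end{description}
Type~(T1) contains complementarity constraints, vanishing constraints ($H_i\geq0$, $G_iH_i\leq0$), and switching constraints ($G_iH_i=0$). Type~(T2) contains~\eqref{eq:compl}. For a feasible point $x^*$, let $\mathcal F$ be the list of those ordinary constraint functions and components of $G$ and $H$ that vanish at $x^*$. The MPEC-LICQ holds at $x^*$ if the gradients of the members of $\mathcal F$ are linearly independent there. An index $i$ is biactive if $G_i(x^*)=H_i(x^*)=0$. Under the MPEC-LICQ, any bounded values of $\rmD\phi(x_k)[\xi_k]$, $\phi\in\mathcal F$, can be realized by bounded vectors $\xi_k$.

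\begin{proposition}\label{prop:T1}
For constraints of type~{\rm(T1)}, the MPEC-LICQ implies the NCCQ.
\end{proposition}

\begin{proof}
Expand~\eqref{eq:abnormal} in the gradients of $\mathcal F$. The components of $w^*$ belonging to ordinary constraints vanish. So do those belonging to sign constraints of biactive pairs, because a biactive product has zero gradient at $x^*$.
\par
Consider a pair with $G_i(x^*)\neq0=H_i(x^*)$. Each of its active constraints has the form $c_j=a_jH_i$ with $a_j\in\{1,G_i,-G_i\}$, and~\eqref{eq:abnormal} gives $\sum_ja_j(x^*)[w^*]_j=0$. Each number $a_j(x_k)[w_k]_j$ is either $0$ or $-a_j(x_k)^2H_i(x_k)/\rho_k$. Thus no two terms of the sum have opposite signs, and all these $[w^*]_j$ vanish. The same holds with $G_i$ and $H_i$ exchanged.
\par
Consequently, the support of $w^*$ consists of the product constraints of a nonempty set $\mathcal P$ of biactive indices. For $i\in\mathcal P$, the ratio $G_i(x_k)H_i(x_k)/\rho_k$ tends to some $\omega_i\neq0$. As both factors tend to zero, $|G_i(x_k)|/\rho_k$ and $|H_i(x_k)|/\rho_k$ tend to infinity. Hence no sign constraint of these pairs belongs to $\B_k$.
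\par
After relabeling, we may assume that $|G_i(x_k)|\leq|H_i(x_k)|$ for $i\in\mathcal P$, and that the index $1\in\mathcal P$ maximizes $|G_i(x_k)|$ over $\mathcal P$. With all functions evaluated at $x_k$, put
\begin{align*}
\theta_k\coloneqq\frac1{|G_1|}-\frac1{2|H_1|}\in\Big[\frac1{2|G_1|},\frac1{|G_1|}\Big],
\end{align*}
so that $\theta_k\to\infty$. Choose $\xi_k$ with
\begin{align*}
\rmD G_1[\xi_k]=\operatorname{sgn}G_1,\qquad\rmD H_1[\xi_k]=-\tfrac12\operatorname{sgn}H_1,\qquad\rmD G_i[\xi_k]=\theta_kG_i\ \ (i\in\mathcal P\setminus\{1\}),
\end{align*}
and $\rmD\phi[\xi_k]=0$ for all other $\phi\in\mathcal F$. These values lie in $[-1,1]$, so $\xi_k$ can be taken bounded.
\par
For the product constraint $c_j$ of a pair in $\mathcal P$, we get $\rmD c_j[\xi_k]=\theta_kc_j=-\theta_k\rho_k[w_k]_j$. Every other constraint in $\B_k$ has zero derivative along $\xi_k$, except possibly a product with exactly one factor vanishing at $x^*$. If this factor is $H_i$, the derivative is $\pm H_i\,\rmD G_i[\xi_k]=O(\rho_k)$, since $|G_iH_i|\leq\rho_k$; the other case is symmetric. Therefore $\rmD c_{\B_k}[\xi_k]=-\theta_k\rho_k(w^*_{\B_k}+o(1))$, which implies~\eqref{eq:goal1} because $\beta>0$. Finally,
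\begin{align*}
\sum_j[w^*]_j\Hess c_j[\xi_k,\xi_k]=-2\sum_{i\in\mathcal P}\omega_i\,\rmD G_i[\xi_k]\,\rmD H_i[\xi_k]+o(1)\to|\omega_1|,
\end{align*}
which is~\eqref{eq:goal2}.
\end{proof}

\begin{proposition}\label{prop:T2}
For constraints of type~{\rm(T2)}, the MPEC-LICQ implies the NCCQ.
\end{proposition}

\begin{proof}
Changing the sign of an equality constraint affects neither $\rho$ nor $q_{\beta,\kappa}$. We may thus use the constraint function $c_0\coloneqq-\langle G,H\rangle$ in both variants. Let $\omega_k\to\omega$ be the corresponding component of $w_k$, and index the other components by their constraint functions. By~\eqref{eq:abnormal} and the MPEC-LICQ, the ordinary components of $w^*$ vanish, and
\begin{align}\label{eq:wT2}
[w^*]_{G_i}=\omega H_i(x^*),\qquad[w^*]_{H_i}=\omega G_i(x^*).
\end{align}
Hence $\omega\neq0$. If $\omega<0$, then $G(x^*)=H(x^*)=0$, because the left-hand sides of~\eqref{eq:wT2} are nonnegative. At $x_k$ we then have $\langle G,H\rangle\geq-\rho_k(\|G\|+\|H\|)=-o(\rho_k)$, which contradicts $\omega<0$. Thus $\omega>0$, and $\langle G(x_k),H(x_k)\rangle=\omega_k\rho_k$ for large $k$.
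\par
If $i$ is not biactive, \eqref{eq:wT2} shows that the factor vanishing at $x^*$ is negative at $x_k$, so $G_i(x_k)H_i(x_k)<0$. Hence some biactive index, say $1$, satisfies $G_1(x_k)H_1(x_k)\geq\omega_k\rho_k/p$. As in the preceding proof, the constraints $G_1\geq0$ and $H_1\geq0$ do not belong to $\B_k$.
\par
Choose bounded $\xi_k^0$ with $\rmD G_1[\xi_k^0]=1$, $\rmD H_1[\xi_k^0]=-1$, and $\rmD\phi[\xi_k^0]=0$ for the other $\phi\in\mathcal F$. Choose bounded $\xi_k^1$ with $\rmD\phi[\xi_k^1]=[w_k]_\phi$ for all $\phi\in\mathcal F$. The product rule and~\eqref{eq:wT2} give
\begin{align*}
\rmD c_0[\xi_k^0]\to0,\qquad\rmD c_0[\xi_k^1]\to-\omega\big(\|G(x^*)\|^2+\|H(x^*)\|^2\big)\leq0.
\end{align*}
Hence $s_k\coloneqq\rmD c_0[\xi_k^0]/(\omega_k-\rmD c_0[\xi_k^1])$ is well defined for large $k$ and tends to zero. The vector $\xi_k\coloneqq\xi_k^0+s_k\xi_k^1$ satisfies $\rmD c_{\B_k}[\xi_k]=s_k(w_k)_{\B_k}$, which gives~\eqref{eq:goal1}. By~\eqref{eq:wT2}, the terms containing $\Hess G_i$ and $\Hess H_i$ cancel in the limit, and
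\begin{align*}
\sum_j[w^*]_j\Hess c_j[\xi_k,\xi_k]=-2\omega\sum_{i=1}^p\rmD G_i[\xi_k]\,\rmD H_i[\xi_k]+o(1)\to2\omega.
\end{align*}
Here we used that each pair $i\neq1$ has a member in $\mathcal F$, whose derivative along $\xi_k$ is $O(s_k)$. This proves~\eqref{eq:goal2}.
\end{proof}

Theorem~\ref{thm:global} and Propositions~\ref{prop:T1} and~\ref{prop:T2} give the following result.

\begin{theorem}\label{thm:mpec}
Apply Algorithm~{\rm\ref{alg:main}} to a real-analytic problem with constraints of type~{\rm(T1)} or~{\rm(T2)}, and let Assumption~{\rm\ref{ass:main}} hold. If a subsequence of $\{x_k\}_{k\in\mathcal J}$ converges to a feasible point $x^*$ satisfying the MPEC-LICQ, then $u_k$ is bounded along it and $x^*$ is a KKT point. For complementarity constraints, $x^*$ is therefore strongly stationary.
\end{theorem}

In the test problem of~\cite{YO}, $\M$ is a sphere and $G$ and $H$ are affine. Then (A1) is automatic. By Sard's theorem, applied to each subfamily of components of $(G,H)$, the MPEC-LICQ holds on the whole feasible set for almost all constant terms of $G$ and $H$. For such constraints, Theorem~\ref{thm:mpec} applies to every feasible accumulation point and every analytic objective.
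\par
Differentiation along an arc also applies to the regularization of~\cite{Scholtes:2001}.

\begin{theorem}\label{thm:scholtes}
Consider a real-analytic problem with ordinary constraints and $G\geq0$, $H\geq0$, $G_iH_i\leq\sigma$ $(i=1,\dots,p)$. Let $x_k$ be a KKT point for $\sigma=\sigma_k>0$ at which the Hessian of the Lagrangian is positive semidefinite on the common kernel of the derivatives of the active constraints. If $\sigma_k\to0$, $x_k\to x^*$, and the MPEC-LICQ holds at $x^*$, then $x^*$ is a KKT point for $\sigma=0$, that is, a strongly stationary point.
\end{theorem}

\begin{proof}
For each index $i$ that is not biactive, replace the sign constraint active at $x^*$ by $G_iH_i\geq0$. Near $x^*$ this multiplies a constraint by a positive function, which preserves the hypotheses and the conclusion. By the MPEC-LICQ, there is an analytic chart whose coordinates include these products, the biactive $G_i$ and $H_i$, and the ordinary constraints active at $x^*$. In this chart, all relevant constraints are affine except the biactive products.
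\par
Along a subsequence, the active set is constant. Write the active constraints as $\psi(x)=\sigma\iota$, where $[\iota]_j=1$ for the constraints $G_iH_i\leq\sigma$ and $[\iota]_j=0$ otherwise. If $G_iH_i=\sigma>0$, then the sign constraints of the pair are inactive. Hence $\psi'(x)$ is surjective, and the multiplier $\mu$ in $\nabla f+\psi'^\top\mu=0$ is unique. Let $Y\coloneqq\langle\iota,\mu\rangle$, which is a sum of nonnegative multipliers. If $Y$ is bounded along a subsequence, then so is $\mu$, because the remaining active gradients are distinct coordinate vectors. The conclusion then follows by taking limits.
\par
Suppose that $Y\to\infty$. By the Tarski--Seidenberg theorem, the hypotheses with this active set, together with $sY=1$, form a semialgebraic condition on $(x,\sigma,s,\nabla f(x),\nabla^2f(x))$. They therefore define a semianalytic set of triples $(x,\sigma,s)$. Lemma~\ref{lem:curve} gives an arc in this set on which $Y\geq\sigma^{-\epsilon}$ for some $\epsilon>0$ and all small $\sigma$. Parametrize the arc by $\sigma>0$, and let $W$ be the Hessian of the Lagrangian. Differentiation gives $\psi'\dot x=\iota$ and $W\dot x=-\psi'^\top\dot\mu$. Thus, for every $\xi$ with $\psi'\xi=\iota$,
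\begin{align*}
0\leq(\xi-\dot x)^\top W(\xi-\dot x)=\xi^\top W\xi+\dot Y.
\end{align*}
Choose such a $\xi$ that moves only the smaller factor of each active biactive product. The larger factor is at least $\sqrt\sigma$, so we can arrange $\|\xi\|^2=O(1/\sigma)$. Also $\xi^\top W\xi=\xi^\top\nabla^2f\,\xi$. Hence $-\dot Y\leq C/\sigma$ and $Y=O(\log(1/\sigma))$, a contradiction.
\end{proof}

\section{Examples}\label{sec:examples}
This section examines the hypotheses of Theorem~\ref{thm:main}. In all the examples $\widehat u_k=0$, the points $x_k$ tend to the origin, and the origin is not a KKT point. The first three have $\M=\R^2$ with variables $(a,b)$ and the constraints $a\geq0$, $b\geq0$, $ab=0$. The NCCQ holds by Proposition~\ref{prop:T1}. In the open positive quadrant, $F=f+a^2b^2/(2\sigma)$ and $Q\succeq\nabla^2F$. The origin is a KKT point if and only if $\nabla f(0)\geq0$.

\begin{example}[first-order points]
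For $f=-a-b$, the gradient of $F$ vanishes at $(\sigma^{1/3},\sigma^{1/3})$. This is the familiar convergence to a C-stationary point. The curvature test in~\eqref{eq:test} thus cannot be omitted.
\end{example}

\begin{example}[larger tolerances]
Let $f=-a$ and $\sigma_k\to0$, and let $\epsilon_k$ be any tolerances with $\epsilon_k/\sigma_k\to\infty$. Put $b_k\coloneqq\max\{3\sigma_k/\epsilon_k,\sigma_k\}^{1/4}$ and $x_k\coloneqq(\sigma_k/b_k^2,b_k)\to0$. At $x_k$, we have $\nabla F=(0,\sigma_k/b_k^3)$ and
\begin{align*}
\xi^\top\nabla^2F\,\xi=\frac1{\sigma_k}\Big(b_k\xi_1+\frac{2\sigma_k}{b_k^2}\xi_2\Big)^2-\frac{3\sigma_k}{b_k^4}\xi_2^2.
\end{align*}
Hence~\eqref{eq:test} holds for large $k$ with $\epsilon_k$ in place of $\gamma\sigma_k$. The order $O(\sigma_k)$ of the tolerance is therefore the largest possible, even for a linear objective.
\end{example}

\begin{example}[$C^\infty$ data]\label{ex:smooth}
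Let $f=-a+\varphi(b)$, where $\varphi(b)\coloneqq\exp(-1/b^2)\sin^2(1/b)$ and $\varphi(0)\coloneqq0$. Oscillating objectives of this kind are known as counterexamples for other MPEC methods; cf.~\cite{Anitescu:2005,Scholtes:2001}. In the open positive quadrant,
\begin{align*}
F=\varphi(b)-\frac\sigma{2b^2}+\frac{b^2}{2\sigma}\Big(a-\frac\sigma{b^2}\Big)^2.
\end{align*}
The point $s_k\coloneqq1/(k\pi)$ is a strict local minimizer of $\varphi$. For a sufficiently small $\sigma_k\leq s_k^3$, the function $\varphi(b)-\sigma_k/(2b^2)$ has a local minimizer $b_k\in(s_k/2,2s_k)$. Then $x_k\coloneqq(\sigma_k/b_k^2,b_k)\to0$ is an exact local minimizer of $F$, while $\nabla f(0)=(-1,0)$.
\end{example}

\begin{example}[the Guignard CQ]
In $\R^4$, minimize $-\sum_i[x]_i$ subject to $[x]_i[x]_j=0$ for all $i<j$. The feasible set is the union of the coordinate axes. At the origin, the tangent cone and the linearized cone both have the polar $\{0\}$, so the Guignard CQ holds. Let $\mathbf 1$ be the vector of ones and $s\coloneqq(\sigma/3)^{1/3}$. At $s\mathbf 1$, we have $\nabla F=0$ and $\nabla^2F=(s^2/\sigma)(I+2\cdot\mathbf 1\mathbf 1^\top)\succ0$. These local minimizers tend to the origin, where all the constraint gradients vanish and $\nabla f\neq0$.
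\end{example}

\section{Conclusion}\label{sec:conclusion}
For real-analytic problems, we proved that $O(\sigma)$-accurate second-order points of the safeguarded augmented Lagrangian have bounded multipliers when they approach a feasible point satisfying the NCCQ. This condition is implied by the error bound condition and by the MPEC-LICQ. A second-order RSSQP method that treats complementarity constraints as ordinary constraints therefore attains strong stationarity at the feasible MPEC-LICQ limits of its update iterates.
\par
The analysis does not exclude infeasible limits and does not show that the whole sequence converges. We have not tested the method numerically. It would be interesting to find the weakest condition on the constraints under which Theorem~\ref{thm:main} holds, and to decide whether a random starting point can replace the curvature steps.

\appendix

\section{Proofs}\label{sec:appendix}
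\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Let $x^+\coloneqq R_x(\alpha\xi)$, $u\coloneqq u(x;\widehat u,\sigma)$, and $\A\coloneqq\A(x;\widehat u,\sigma)$. By compactness, we can choose $\alpha_0$ so that $\|c(x^+)-c(x)\|\leq\sigma$ whenever $\alpha\leq\alpha_0$. The constraints outside $\A$ then contribute nothing to $F$ at $x$ or at $x^+$. For the inequalities in $\A$, we use $[s+\Delta]_+^2\leq([s]_++\Delta)^2$, which holds for all real $s$ and $\Delta$. This gives
\begin{align*}
F(x^+;\widehat u,\sigma)-F(x;\widehat u,\sigma)\leq L(x^+,u)-L(x,u)+\frac1{2\sigma}\|c_{\A}(x^+)-c_{\A}(x)\|^2.
\end{align*}
The right-hand side is smooth in $\alpha$, with a third derivative that is bounded uniformly in $x\in K$ and $\xi$. Since $R$ is a second-order retraction, its Taylor expansion at $\alpha=0$ is the asserted bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Consider consecutive iterations without an update step. They share the same $\widehat u$, $\sigma$, and $F$. The positive constants below may depend on these parameters and on the compact set in (A1), but not on $k$.
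\par
At an SQP step, put $\Delta_k\coloneqq-\langle\grad F(x_k),p_k\rangle$. Lemma~\ref{lem:descent} and (A2) give $\|p_k\|^2\leq\nu\Delta_k$ and $\|\grad F(x_k)\|^2\leq C_1\Delta_k$. In particular, $\|p_k\|\leq\nu\|\grad F(x_k)\|$ is bounded. Since $F$ has a locally Lipschitz gradient,
\begin{align*}
F(R_{x_k}(\alpha p_k))\leq F(x_k)-\alpha\Delta_k+C_2\alpha^2\|p_k\|^2\leq F(x_k)-\alpha(1-C_2\nu\alpha)\Delta_k\qquad(0\leq\alpha\leq1).
\end{align*}
Hence the line search stops with $\alpha_k\geq\min\{1,\tau(1-\varepsilon)/(C_2\nu)\}$. As $\Delta_k\geq\gamma^2\sigma^2/C_1$, the step lowers $F$ by at least a fixed positive amount.
\par
At a curvature step, Lemma~\ref{lem:taylor} shows that every $\alpha\leq\min\{\alpha_0,\gamma\sigma/(4C)\}$ is acceptable. So $\alpha_k$ is again bounded away from zero, and $F$ again decreases by at least a fixed positive amount.
\par
The function $F$ is bounded below on the compact set in (A1). An update step must therefore occur after finitely many iterations, and $\mathcal J$ is infinite.
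\end{proof}

\end{document}
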